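\documentclass{article}
\usepackage{amsmath,amssymb}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Property}
\newcommand{\cqfd}{\hfill$\Box$}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Pk}{\mathcal{P}^k}
\newcommand{\Sk}{\mathcal{S}^k}
\newcommand{\ps}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A short proof of the characterization of the least-squares estimator of a $k$-monotone discrete probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\paragraph{Abstract}
We give a short proof of Giguelay's characterization of the least-squares estimator of a $k$-monotone probability on $\N$. It uses an exchange of two sums of nonnegative terms and the projection theorem in a Hilbert space. Neither the decomposition on a spline basis nor the computation of directional derivatives is needed. The existence of the estimator and the finiteness of its support each take one more paragraph.

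\section{Introduction}

Estimators under shape constraint go back to Grenander \cite{Gr}. Beyond the monotone case they rarely have a closed form, and they are studied through inequalities that characterize them. For least squares, such inequalities were obtained by Groeneboom et al.\ \cite{GJW01} for convex densities, by Balabdaoui and Wellner \cite{BW} for $k$-monotone densities, and by Durot et al.\ \cite{DHKR} for convex probabilities on $\N$.

Giguelay \cite{Gi} treated $k$-monotone probabilities on $\N$, for which the constraint on the total mass can no longer be dropped when $k\geq3$. Her main result, Theorem~1 of \cite{Gi}, characterizes the estimator by comparing its $k$-th primitive with that of the empirical distribution.\footnote{All numbers of statements, and all comments on \cite{Gi}, refer to the arXiv versions of the papers cited.} The proof computes directional derivatives along splines, with a two-sided perturbation at the knots. It also uses the mixture representation of Lef\`evre and Loisel \cite{LL}, an induction relating splines to primitives (Lemma~5), and a summation by parts whose convergence is justified by the mixture representation (Lemma~6). One may instead use the general criterion for mixture models of Groeneboom et al.\ \cite[Lemma~2.2]{GJW08}. That route still needs the mixture representation and the relation between splines and primitives, and it assumes that the minimizer exists.

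In this article we reverse the order of the argument. The summation by parts is proved first, directly: when it is written with tail sums, all its terms are nonnegative and no boundary term appears. The characterization is then read off a single identity, Equation~(\ref{key}), which holds for every $k$-monotone probability $g$. A general $g$ gives sufficiency, a spline gives necessity, and the estimator itself gives the equality at the knots. We also prove that the estimator exists, a point on which the argument of \cite{Gi} has a gap. Finally, a remark on signs replaces the constructions, depending on the parity of $k$, by which the support is shown there to be finite.

Several ideas come from earlier work. The summation formula is essentially Lemma~6 of \cite{Gi}; we reprove it. Obtaining the equality at the knots from a vanishing sum of nonnegative terms is the usual complementary slackness argument, found in \cite[Lemma~3.1]{GJW08} and \cite[Lemma~2]{DHKR}. The proof of the latter lemma also deduces finite support from the characterization when $k=2$. Bounding a mass through the behaviour of primitives at infinity appears in \cite[Section~7.3.4]{Gi}. Counting knots by Rolle's theorem is classical; see Seregin \cite{Se} for its use with $k$-monotone densities.

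Section~\ref{seq} contains the definitions and the summation formula. The main theorem and the results on the support are stated in Section~\ref{prob}, and the estimator without mass constraint is considered in Section~\ref{cone}. Proofs are gathered in Section~\ref{proofs}. The whole proof of the main theorem is in Sections~\ref{pfchar} and~\ref{pfparts}.

\section{Differences and primitives of $k$-monotone sequences}\label{seq}

Throughout, $\N=\{0,1,\ldots\}$ and $k\geq1$ is a fixed integer. For real sequences $g,h$ on $\N$ we write $\ps{g}{h}=\sum_i g(i)h(i)$ whenever the terms are nonnegative or absolutely summable. A real number is identified with a constant sequence, and $\delta_l$ is the indicator of $\{l\}$. Differences and primitives are defined by
\[
Dg(i)=g(i)-g(i+1),\qquad F^0_h=h,\qquad F^{j}_h(l)=\sum_{i=0}^{l}F^{j-1}_h(i).
\]
Thus $D^k$ is the operator $(-1)^k\Delta^k$ of \cite{Gi}.

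\subsection*{Definitions}
\begin{itemize}
\item We call $g$ \emph{$k$-monotone} when $D^kg\geq0$. A \emph{$k$-knot} (or knot) of $g$ is then an integer $l$ with $D^kg(l)>0$.
\item $\Sk$ is the set of summable $k$-monotone sequences, and $\Pk$ consists of those that are probabilities.
\item For $l\in\N$, the \emph{spline} $\bar Q^k_l$ equals $\binom{l-i+k-1}{k-1}$ at $i\leq l$ and $0$ at $i>l$. Its sum is $m^k_l=\binom{l+k}{k}$, and $Q^k_l=\bar Q^k_l/m^k_l$.
\end{itemize}
We have $D\bar Q^1_l=\delta_l$, and Pascal's rule reads $D\bar Q^j_l=\bar Q^{j-1}_l$ for $j\geq2$. Hence $D^k\bar Q^k_l=\delta_l$ and $Q^k_l\in\Pk$.

\subsection*{Summation by parts}

\begin{Prop}\label{parts}
Let $g$ be a $k$-monotone sequence that tends to $0$. Then $g\geq0$, and for every sequence $h$ with $\ps{g}{|h|}<\infty$,
\begin{equation}\label{sbp}
\ps{g}{h}=\ps{D^kg}{F^k_h},
\end{equation}
the last series being absolutely convergent.
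\end{Prop}
This is proved in Section~\ref{pfparts}. The choice $g=\bar Q^k_l$ gives, for every $h$,
\begin{equation}\label{spl}
\ps{\bar Q^k_l}{h}=F^k_h(l),\qquad\text{and in particular}\qquad m^k_l=F^k_1(l).
\end{equation}

\section{Least-squares estimation over the $k$-monotone probabilities}\label{prob}

Let $\tilde p$ be the empirical distribution of a finite sample with values in $\N$. The estimator under study is
\begin{equation}\label{lse}
\hat p=\operatorname{argmin}\left\{\|f-\tilde p\|_2,\ f\in\Pk\right\}.
\end{equation}
The only result that we quote is the projection theorem \cite[Theorem~5.2]{Br}. \emph{If $\mathcal C$ is a nonempty closed convex subset of $L^2(\N)$, exactly one point of $\mathcal C$ is nearest to $\tilde p$, and $f\in\mathcal C$ is that point if and only if}
\begin{equation}\label{vi}
\ps{g-f}{f-\tilde p}\geq0\quad\text{for all }g\in\mathcal C.
\end{equation}
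If $\mathcal C$ is convex but not closed, passing to its closure shows that (\ref{vi}) still characterizes nearest points and that there is at most one.

In \cite{Gi} the existence of $\hat p$ is deduced from the closedness of $\Pk$ in $L^2(\N)$. But $\Pk$ is not closed, since $\|Q^k_l\|_2^2\leq Q^k_l(0)=k/(l+k)$ tends to $0$. We therefore include existence in the statement.

\subsection{Characterizing the estimator}

For $f\in\Pk$ let $\beta(f)=\ps{f}{f-\tilde p}$.

\begin{Theo}[Giguelay]\label{char}
The minimizer $\hat p$ in (\ref{lse}) exists and is unique. It is the only $f\in\Pk$ with the following two properties.
\begin{enumerate}
\item $F^k_f(l)-F^k_{\tilde p}(l)\geq\beta(f)\,m^k_l$ for every $l\in\N$.
\item Equality holds whenever $l$ is a $k$-knot of $f$.
\end{enumerate}
\end{Theo}

The proof, in Section~\ref{pfchar}, also shows that the first property implies the second. It applies to any probability $\tilde p$ on $\N$, with finite support or not.

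\subsection{Support and knots of $\hat p$}

Let $\tilde s$ be the largest observation.

\begin{Theo}\label{supp}
\begin{enumerate}
\item The estimator $\hat p$ has finite support.
\item Any set of pairwise non-consecutive $k$-knots of $\hat p$ in $[\tilde s-k+2,\infty)$ has at most $\lfloor k/2\rfloor$ elements.
\end{enumerate}
\end{Theo}

The first part is that of \cite[Theorem~2]{Gi}. The second part corrects the rest of that theorem. Let $\hat s$ be the last point of the support of $\hat p$, which is also its last knot. It is asserted in \cite{Gi} that when $\hat s>\tilde s$, there is no knot in $[\tilde s-k+2,\hat s-1]$ for even $k$, and none in $[\tilde s-k+2,\hat s-2]$ for odd $k$. For $k=3$ this follows from Theorem~\ref{supp}. For every other $k\geq2$ it fails: in the following example the knot $1$ lies in the excluded interval.

\begin{Prop}\label{sharp}
Let $k\geq2$ and $s=2\lfloor k/2\rfloor$. There is a sample with $\tilde s=s-1$ for which the $k$-knots of $\hat p$ are exactly $1,\ldots,s$. In particular the bound of Theorem~\ref{supp} is attained.
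\end{Prop}

For instance, $k=2$ and $\tilde p=(\frac12,\frac12,0,\ldots)$ give $\hat p=(\frac7{12},\frac4{12},\frac1{12},0,\ldots)$.

\section{Least-squares estimation over the $k$-monotone sequences}\label{cone}

The same argument covers the second estimator of \cite{Gi}, characterized in Property~8 of that paper.

\begin{Theo}\label{star}
The distance $\|f-\tilde p\|_2$ has a unique minimizer $\hat p^*$ over $\Sk$. It is the only $f\in\Sk$ such that $F^k_f\geq F^k_{\tilde p}$ on $\N$, with equality at the $k$-knots of $f$. Theorem~\ref{supp} also holds for $\hat p^*$.
\end{Theo}

\section{Proofs}\label{proofs}

\subsection{Properties of the estimators}

\subsubsection{Proof of Theorem \ref{char}: characterization and existence of $\hat p$}\label{pfchar}

\paragraph{Characterization.}
Let $f\in\Pk$, $r=f-\tilde p-\beta(f)$ and $H=F^k_r$. By linearity and (\ref{spl}), $H(l)=F^k_f(l)-F^k_{\tilde p}(l)-\beta(f)m^k_l$. Every $g\in\Pk$ has sum one and $r$ is bounded, so (\ref{sbp}) gives
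\begin{equation}\label{key}
\ps{g-f}{f-\tilde p}=\ps{g}{r}=\sum_{l\geq0}D^kg(l)\,H(l).
\end{equation}
If $H\geq0$, this is nonnegative for all $g\in\Pk$, so $f$ is the unique minimizer by (\ref{vi}). Conversely, if $f$ is a minimizer, (\ref{vi}) with $g=Q^k_l$ gives $H(l)/m^k_l\geq0$. Finally, $g=f$ gives $\sum_lD^kf(l)H(l)=0$, so $H\geq0$ forces $H$ to vanish at the knots of $f$.

\paragraph{Existence.}
The set $\mathcal K=\{g:\ D^kg\geq0,\ \|g\|_1\leq1\}$ is convex, contains $\Pk$, and is closed in $L^2(\N)$ by Fatou's lemma. Its elements are nonnegative by Property~\ref{parts}. Let $f$ be the projection of $\tilde p$ on $\mathcal K$; it suffices to show that $c=1-\|f\|_1$ is zero. If $c>0$, then (\ref{vi}) with $g=f+cQ^k_l\in\mathcal K$, together with (\ref{spl}), gives $F^k_{f-\tilde p}(l)\geq0$ for all $l$. But $F^1_{f-\tilde p}$ tends to $-c<0$, and so each further primitive tends to $-\infty$. This is a contradiction.\cqfd

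\subsubsection{Proof of Theorem \ref{supp}: support and knots of $\hat p$}\label{pfsupp}

Write $f=\hat p$ and $r=f-\tilde p-\beta(f)$. As $f$ is the projection of $\tilde p$ on $\mathcal K$, taking $g=0$ in (\ref{vi}) gives $\beta(f)\leq0$. With Theorem~\ref{char}, this yields
\begin{equation}\label{facts}
F^k_r\geq0,\qquad F^k_r=0\text{ at the knots of }f,\qquad r(i)\geq f(i)\text{ for }i>\tilde s.
\end{equation}
Moreover (\ref{sbp}) and (\ref{spl}) with $h=\delta_i$ give $f(i)=\sum_{l\geq i}D^kf(l)\bar Q^k_l(i)$. Hence $f(i)>0$ if and only if $f$ has a knot $l\geq i$.

\paragraph{First part.}
If the support is infinite, there are infinitely many knots, so $f>0$ everywhere and $r$ is eventually positive. Now, if a sequence eventually has a constant nonzero sign, so does its primitive, which is eventually strictly monotone. Applying this $k$ times shows that $F^k_r$ has finitely many zeros. This is impossible, since it vanishes at every knot.

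\paragraph{Second part.}
Let $q=\lfloor k/2\rfloor$, and suppose that $l_0>\cdots>l_q\geq\tilde s-k+2$ are pairwise non-consecutive knots. Let $x_0>\cdots>x_k$ be the first $k+1$ terms of the list $l_0,l_0-1,\ldots,l_q,l_q-1$. With the convention $F^k_r(-1)=0$, (\ref{facts}) gives $(-1)^aF^k_r(x_a)\leq0$ for $0\leq a\leq k$. Therefore, for $a<k$,
\[
(-1)^a\sum_{x_{a+1}<i\leq x_a}F^{k-1}_r(i)=(-1)^aF^k_r(x_a)+(-1)^{a+1}F^k_r(x_{a+1})\leq0,
\]
and some integer $y_a\in(x_{a+1},x_a]$ satisfies $(-1)^aF^{k-1}_r(y_a)\leq0$. So $F^{k-1}_r$ has the same pattern of signs at $y_0>\cdots>y_{k-1}$, with $y_0\leq x_0$ and $y_{k-1}\geq x_k+1$. After $k$ such steps one integer $i$ is left, with $r(i)\leq0$ and $\tilde s<x_k+k\leq i\leq l_0$. This contradicts $r(i)\geq f(i)>0$.\cqfd

\subsubsection{Proof of Theorem \ref{star}: the estimator $\hat p^*$}

Let $\mathcal C$ be the closed convex cone of $k$-monotone sequences in $L^2(\N)$. Let $f\in\mathcal C$ and $r=f-\tilde p$. Testing (\ref{vi}) on $f+g$ and on $0$ shows that it is equivalent to
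\[
\ps{g}{r}\geq0\ \text{ for all }g\in\mathcal C,\qquad\text{and}\qquad\ps{f}{r}=0.
\]
By (\ref{sbp}) and (\ref{spl}), the first condition means that $F^k_r\geq0$, and the second then means that $F^k_r$ vanishes at the knots of $f$. So the stated conditions characterize the projection of $\tilde p$ on $\mathcal C$. This projection satisfies (\ref{facts}), hence the rest of Section~\ref{pfsupp} applies to it unchanged. In particular it has finite support. It therefore lies in $\Sk\subset\mathcal C$ and is the unique minimizer over $\Sk$.\cqfd

\subsection{Proof of the properties}

\subsubsection{Proof of Property \ref{parts}: summation by parts}\label{pfparts}

If $u$ tends to $0$ and $Du\geq0$, then $u(i)=\sum_{l\geq i}Du(l)\geq0$, and for every $v\geq0$,
\[
\ps{u}{v}=\sum_{0\leq i\leq l}Du(l)\,v(i)=\ps{Du}{F^1_v}.
\]
All the $D^jg$ tend to $0$, so this applies successively to $u=D^{k-1}g,\ldots,Dg,g$. In particular $g\geq0$. For $h\geq0$, taking $v=F^j_h$ with $u=D^jg$ gives
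\[
\ps{g}{h}=\ps{Dg}{F^1_h}=\cdots=\ps{D^kg}{F^k_h}.
\]
For general $h$, subtract the identities for its positive and negative parts, whose values are finite.\cqfd

\subsubsection{Proof of Property \ref{sharp}: the bound on the knots is attained}

We first find a number $b$ and an integer sequence $u$, with sum zero, with $u(s)>0$ and with $u(i)=0$ for $i>s$, such that $P(l)=F^k_u(l)+b\,m^k_l$ is nonnegative on $\N$ and vanishes at $1,\ldots,s$.

If $k$ is even, take $b=0$ and $u(i)=(-1)^i\binom ki$, for which $P=\delta_0$.

If $k$ is odd, take $b=k!$ and $P(l)=(l+k^2)(l-1)\cdots(l-k+1)$. The polynomial $R(l)=P(l)-(l+1)\cdots(l+k)$ has degree at most $k-2$, because the two leading terms cancel. Define $u$ by $F^k_u=R$ on $\N$, so that
\[
F^1_u(l)=\sum_{a=0}^{\min(l,k-1)}(-1)^a\binom{k-1}{a}R(l-a).
\]
The complete sum over $0\leq a\leq k-1$ is a difference of order $k-1$ of $R$, hence is zero. Thus $F^1_u(l)=0$ for $l\geq k-1=s$, and $F^1_u(s-1)=-R(-1)=-(k^2-1)\,k!<0$, as required.

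In both cases, choose a small rational $\varepsilon>0$ and put
\[
w=\sum_{l=1}^{s-1}\bar Q^k_l+\varepsilon u(s)\bar Q^k_s,\qquad f=\frac{w}{\|w\|_1},\qquad t=\frac{\varepsilon}{\|w\|_1},\qquad\tilde p=f-tu.
\]
Then $f\in\Pk$ has knots $1,\ldots,s$. The sequence $\tilde p$ is rational, has sum one, is positive on $\{0,\ldots,s-1\}$ and vanishes elsewhere. It is therefore the empirical distribution of a sample with $\tilde s=s-1$. By (\ref{sbp}) and (\ref{spl}),
\[
\beta(f)=t\ps{f}{u}=t\ps{D^kf}{P-bF^k_1}=-tb.
\]
Hence $F^k_f(l)-F^k_{\tilde p}(l)-\beta(f)m^k_l=tP(l)$, and $f=\hat p$ by Theorem~\ref{char}.\cqfd

\begin{thebibliography}{9}

\bibitem{BW}
F.~Balabdaoui and J.~A. Wellner.
\newblock Estimation of a $k$-monotone density: characterizations, consistency and minimax lower bounds.
\newblock {\em Statistica Neerlandica}, 64(1):45--70, 2010.

\bibitem{Br}
H.~Brezis.
\newblock {\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
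\newblock Springer, 2011.

\bibitem{DHKR}
C.~Durot, S.~Huet, F.~Koladjo, and S.~Robin.
\newblock Least-squares estimation of a convex discrete distribution.
\newblock {\em Computational Statistics \& Data Analysis}, 67:282--298, 2013. arXiv:1202.6263.

\bibitem{Gi}
J.~Giguelay.
\newblock Estimation of a discrete probability under constraint of $k$-monotony.
\newblock arXiv:1608.06541, 2016. Journal version: {\em Electronic Journal of Statistics}, 11(1):1--49, 2017.

\bibitem{Gr}
U.~Grenander.
\newblock On the theory of mortality measurement, part II.
\newblock {\em Scandinavian Actuarial Journal}, 1956(2):125--153, 1956.

\bibitem{GJW01}
P.~Groeneboom, G.~Jongbloed, and J.~A. Wellner.
\newblock Estimation of a convex function: characterizations and asymptotic theory.
\newblock {\em Annals of Statistics}, 29:1653--1698, 2001.

\bibitem{GJW08}
P.~Groeneboom, G.~Jongbloed, and J.~A. Wellner.
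\newblock The support reduction algorithm for computing non-parametric function estimates in mixture models.
\newblock {\em Scandinavian Journal of Statistics}, 35(3):385--399, 2008. arXiv:math/0405511.

\bibitem{LL}
C.~Lef\`evre and S.~Loisel.
\newblock On multiply monotone distributions, continuous or discrete, with applications.
\newblock {\em Journal of Applied Probability}, 50(3):827--847, 2013.

\bibitem{Se}
A.~Seregin.
\newblock Uniqueness of the maximum likelihood estimator for $k$-monotone densities.
\newblock arXiv:1001.1782, 2010.

\end{thebibliography}

\end{document}
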